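# Adaptive economic model predictive control: the exact worst-case price of an unknown model in asymptotic average cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic average cost that a deterministic adaptive controller can guarantee under disturbances of bounded power. The state is measured and stays in a compact set. The plant belongs to a possibly infinite-dimensional set of continuous nonlinear models. For each model, we assume a controller, such as an economic model predictive controller, whose value function certifies the average cost $J+\alpha(\bar w^2)$ at disturbance level $\bar w$, with $\alpha$ concave. Given $\alpha$ and $\bar w>0$, we construct an adaptive scheme that guarantees $J+\alpha^\sharp(\bar w^2)$, where $J$ belongs to the true plant and $\alpha^\sharp$ is an explicit transform of $\alpha$. The bound does not depend on the number of unknown parameters. In the worst case over such problems, no deterministic controller can improve it. For Lipschitz value functions, the known-model loss $L\bar w$ becomes $\frac32L\bar w$, and a stable linear system with two unknown parameters already forces $\frac54L\bar w$. The guarantees are asymptotic and come without a rate.

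## I. Introduction

Economic model predictive control (MPC) is usually judged by its asymptotic average cost. With an exact model, this cost is at most that of the best steady state [3], [4]. If the value function is Lipschitz with constant $L$, disturbances of root-mean-square size $\bar w$ add at most $L\bar w$.

Degner et al. [1] combined economic MPC with least-mean-square adaptation for stable linear systems. Their bound is also linear in $\bar w$. However, it is relative to the origin, whose cost can be obtained without learning. They leave parameter-dependent optimal steady states to future work.

Comparing with the optimum of the *true* plant is harder. A controller can exclude a better operating point only by trying it, and a disturbance can spoil the trial. We ask how much must be lost for this reason, and how the loss grows with the size of the model class.

### Related work

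*Adaptive economic MPC:* The scheme of [1] is extended in [2] to nonlinear systems with linearly entering parameters. There, the benchmark is a steady state of the estimated model. Certainty-equivalent tracking MPC for nonlinear systems is analyzed in [5].

*Worst-case adaptive control:* Game formulations with $\ell_2$-gain criteria are studied in [6], [7]. Exact solutions are known for special linear problems, including a single-input problem [8] and the peak state of a scalar system [9]. In linear bandits, $d$ unknown parameters can amplify a modeling error by a factor of order $\sqrt d$ over finite horizons [10]. Random excitation gives sublinear regret for linear systems if the disturbances are fixed in advance [11]. This excludes model mismatch that depends on the input.

*Switching control:* We use several established ideas. These are the search through a dense set of controllers [12], the rejection of candidates that contradict the data [13], and a preference for models with low optimal cost [14], [15]. Asymptotic robust performance of nonlinear controllers for uncertain linear plants is studied in [16], [17]. Our nested supervisor resembles the recursive strategies for infinite games in [18], and our lower bound uses the locking-sequence idea of [19]. To our knowledge, neither bound below was known.

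### Contribution

We consider continuous nonlinear models with a measured state in a compact invariant set. Each model comes with a controller that satisfies a dissipation inequality with a concave gain. We show the following.

- One adaptive scheme achieves the certified cost of the true plant up to an explicit loss (Theorem 4). It needs no parametrization, identifiability, or persistence of excitation.
- If the models share the gain $\alpha$ and a bound $\bar w>0$ on the disturbance level is known, this loss is at most $\alpha^\sharp(\bar w^2)$ (Corollary 5), where
$$\alpha^\sharp(\sigma):=\sup_{\xi\ge2}\Big\{\alpha(\sigma)+\frac2\xi\big[\alpha(\xi\sigma)-\alpha(\sigma)\big]\Big\}.\tag{1}$$
- For every $\alpha$ and $\bar w>0$, there are finite sets of nonlinear models on which every deterministic controller incurs a loss arbitrarily close to $\alpha^\sharp(\bar w^2)$, or more (Theorem 6).
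- For $\alpha(\sigma)=L\sqrt\sigma$, the worst-case ratio $\alpha^\sharp/\alpha$ is therefore exactly $3/2$. Within the linear class of [1], it lies between $5/4$ and $3/2$ (Proposition 8).

### Outline and Notation

Section II states the problem and Section III the scheme. Section IV proves the upper and lower bounds, and Section V treats a linear example. The Appendix analyzes the game behind the lower bound.

The Euclidean norm is $\|\cdot\|$, and $[x]_i$ is the $i$-th entry of $x$. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at zero. For concave $\alpha\in\mathcal K_\infty$, the right derivative $\alpha'$ is positive and finite on $(0,\infty)$.

## II. Problem setup

The plant is
$$x_{k+1}=f(x_k,u_k,\theta^*)+w_k,\qquad u_k\in\mathbb U,\quad w_k\in\mathbb W.$$
The unknown index $\theta^*$ lies in a known set $\Theta$, on which we impose no structure. A *controller* is any deterministic rule that maps $x_0,\dots,x_k$ to $u_k$. The stage cost $\ell(x,u)$ need not be convex and may contain penalties for soft state constraints.

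**Assumption 1 (Bounded operation).** The sets $\mathbb Z,\mathbb W\subset\mathbb R^{n_x}$ and $\mathbb U\subset\mathbb R^{n_u}$ are compact, with $0\in\mathbb W$ and $x_0\in\mathbb Z$. The functions $\ell$ and $f(\cdot,\cdot,\theta)$ are continuous on $\mathbb Z\times\mathbb U$. Moreover, $f(x,u,\theta)+w\in\mathbb Z$ for all $x\in\mathbb Z$, $u\in\mathbb U$, $w\in\mathbb W$ and $\theta\in\Theta$.

For the systems in [1], a large sublevel set of the common Lyapunov function serves as $\mathbb Z$. Let $\ell_{\min}$ and $\ell_{\max}$ be the extreme values of $\ell$, and let $\Delta=\ell_{\max}-\ell_{\min}$. We write
$$C(t)=\sum_{k<t}\ell(x_k,u_k),\qquad \bar\ell=\limsup_{t\to\infty}\frac{C(t)}t,\qquad \operatorname{pow}(w)^2=\limsup_{t\to\infty}\frac1t\sum_{k<t}\|w_k\|^2 .$$
The condition $\operatorname{pow}(w)\le\bar w$ covers both disturbance classes of [1], namely finite energy and bounded running mean square. It also covers their sums.

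**Assumption 2 (Known-model design).** For each $\theta\in\Theta$, we are given a feedback $\pi_\theta:\mathbb Z\to\mathbb U$, a bounded function $V_\theta:\mathbb Z\to\mathbb R$, a number $J(\theta)$, and a concave $\alpha_\theta\in\mathcal K_\infty$ such that, for all $x,x^+\in\mathbb Z$,
$$\ell(x,\pi_\theta(x))+V_\theta(x^+)-V_\theta(x)\le J(\theta)+\alpha_\theta\big(\|x^+-f(x,\pi_\theta(x),\theta)\|^2\big).\tag{2}$$

Section III-B verifies this assumption for economic MPC. Define the residual $e_k(\theta)=x_{k+1}-f(x_k,u_k,\theta)$ and the constant $c_\theta=\sup V_\theta-\inf V_\theta$. If $\pi_\theta$ is applied on the time interval $[t',t)$, then for any true plant
$$C(t)-C(t')\le J(\theta)(t-t')+\sum_{k=t'}^{t-1}\alpha_\theta\big(\|e_k(\theta)\|^2\big)+c_\theta.\tag{3}$$
By Jensen's inequality, a controller that knows $\theta^*$ thus achieves
$$\bar\ell\le J(\theta^*)+\alpha_{\theta^*}\big(\operatorname{pow}(w)^2\big).\tag{4}$$
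This is our benchmark, and we call $\bar\ell-J(\theta^*)$ the *loss*. Applying (3) to the undisturbed model shows that $J(\theta)\ge\ell_{\min}$ for all $\theta$.

## III. Proposed Approach

The scheme has one tuning parameter $\varepsilon>0$, and we set $\beta=\varepsilon/2$. We describe how models are compared with data, then the controllers for the individual models, and finally the supervisor.

### A. Model adaptation

Let $\bar e=\operatorname{diam}(\mathbb Z)^2$, which bounds every $\|e_k(\theta)\|^2$. Consider the triples
$$\big(f(\cdot,\cdot,\theta),\ J(\theta),\ \alpha_\theta|_{[0,\bar e+1]}\big),\qquad\theta\in\Theta,$$
with the uniform norm on the two functions. They form a subset of a separable metric space. Hence there is a countable set $\Theta_0\subseteq\Theta$ whose triples are dense among them.

A *hypothesis* is a pair $h=(\theta,\sigma)$ with $\theta\in\Theta_0$ and rational $\sigma>0$. It is *valid at time $t$* if
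$$E_h(t):=\sum_{k<t}\|e_k(\theta)\|^2\le\sigma t.$$
It is *active* when the supervisor selects it and applies $\pi_\theta$. We assign to it the constants $c_h=c_\theta$ and
$$\mu_h=\max\Big\{\alpha_\theta(\sigma),\ \max_{0\le s\le\bar e}\big[\alpha_\theta(s)-\beta s/\sigma\big]\Big\},\qquad \kappa_h=\min\{\beta/\sigma,\ \alpha_\theta'(\sigma)\}.\tag{5}$$
These satisfy
$$\alpha_\theta(s)\le\mu_h+\kappa_hs\qquad\text{for }0\le s\le\bar e,\tag{6a}$$
$$\alpha_\theta(s)+\kappa_h(\sigma-s)\le\mu_h\qquad\text{for }0\le s\le\sigma.\tag{6b}$$
If $\kappa_h=\beta/\sigma$, then (6a) holds by definition. The other case of (6a), and (6b), follow from the tangent inequality $\alpha_\theta(s)\le\alpha_\theta(\sigma)+\alpha'_\theta(\sigma)(s-\sigma)$.

The *level*, *reserve* and *margin* of $h$ are, respectively,
$$v_h=J(\theta)+\mu_h+\beta,\qquad R_h(t)=\kappa_h\big(\sigma t-E_h(t)\big),\qquad S_h(t)=v_ht-C(t)-R_h(t).$$
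The level is the average cost that the hypothesis promises. The reserve pays for disturbance energy that it permits but that has not yet occurred. The margin is what remains for trying other models.

We add a *root* hypothesis, which is always valid and applies a fixed input. It has $v_h=\ell_{\max}+\beta$, $R_h\equiv0$ and $c_h=0$.

**Proposition 1 (Reserve and margin).** Let Assumptions 1 and 2 hold. For every hypothesis $h$ and all $t'\le t$:

1. $R_h(0)=0$ and $R_h(t)-R_h(t')\le\beta(t-t')$. If $h$ is valid at $t$, then $R_h(t)\ge0$.
2. $S_h(t+1)\ge S_h(t)-\Delta$.
3. If $h$ is active on $[t',t)$, then $S_h(t)\ge S_h(t')-c_h$.
4. If $h$ is active and valid at all large times, then $S_h(t)-\beta t$ is bounded below.

*Proof.* All claims are immediate for the root. Otherwise, part 1 holds because $\kappa_h\sigma\le\beta$ and $E_h$ is nondecreasing. Part 2 follows from part 1 and $v_h-\beta\ge\ell_{\min}$.

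For part 3, inequalities (3) and (6a) give
$$C(t)-C(t')\le(v_h-\beta)(t-t')+\kappa_h\big(E_h(t)-E_h(t')\big)+c_h.$$
Hence $S_h(t)-S_h(t')\ge(\beta-\kappa_h\sigma)(t-t')-c_h\ge-c_h$.

For part 4, put $s=E_h(t)/t$, which is at most $\sigma$ for large $t$. By (3), Jensen's inequality and (6b),
$$C(t)+R_h(t)\le t\big[J(\theta)+\alpha_\theta(s)+\kappa_h(\sigma-s)\big]+O(1)\le(v_h-\beta)t+O(1).\qquad\blacksquare$$

### B. Terminal cost design

For a model $\theta$ and a horizon $N\ge1$, consider the economic MPC problem
$$V_\theta(x)=\min_{u_0,\dots,u_{N-1}\in\mathbb U}\ \sum_{j=0}^{N-1}\ell(\hat x_j,u_j)+\ell_{\mathrm f}(\hat x_N,\theta),\qquad \hat x_0=x,\quad\hat x_{j+1}=f(\hat x_j,u_j,\theta).\tag{7}$$
Let $\pi_\theta(x)$ be the first input of a minimizer. The next result collects standard arguments, cf. [4], [20].

**Proposition 2 (Terminal cost).** Let Assumption 1 hold, and let $\ell$ be Lipschitz in $x$ with constant $L_\ell>0$. Suppose that any two undisturbed trajectories of model $\theta$ with the same inputs satisfy
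$$\sum_{j\ge0}\|\hat x_j-\hat x_j'\|\le\Gamma\|\hat x_0-\hat x_0'\|,\qquad\Gamma\ge1.$$
Set $L=L_\ell\Gamma$. For a suitable $\ell_{\mathrm f}$, problem (7) satisfies (2) with $\alpha_\theta(s)=L\sqrt s$ and either of the following choices of $J(\theta)$:

- (a) the smallest steady-state cost of the model;
- (b) the smallest asymptotic average cost of the undisturbed model over all input sequences.

*Proof.* It suffices to show that $V_\theta$ is $L$-Lipschitz and that (2) holds for $x^+=f(x,\pi_\theta(x),\theta)$.

(a) Under a constant input, comparing a trajectory with its shift shows that it converges. So steady states exist, and by compactness there is a best one, $(x_{\mathrm s},u_{\mathrm s})$. Let $\ell_{\mathrm f}(x,\theta)=\sum_{j\ge0}[\ell(\hat x_j,u_{\mathrm s})-J(\theta)]$ along the trajectory from $x$ with constant input $u_{\mathrm s}$. This series converges absolutely.

Up to a constant, the objective in (7) is the infinite sum of $\ell-J(\theta)$ along the input sequence continued by $u_{\mathrm s}$. It is $L$-Lipschitz in $x$, and so is its minimum. Shifting an optimal sequence by one step gives the nominal inequality.

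(b) The discounted value functions $W_\lambda(x)=\inf\sum_j\lambda^j\ell(\hat x_j,u_j)$, $0<\lambda<1$, are $L$-Lipschitz. Fix $x^\circ\in\mathbb Z$. By the Arzelà–Ascoli theorem, along some sequence $\lambda\uparrow1$, the functions $W_\lambda-W_\lambda(x^\circ)$ converge uniformly to a function $W$, and $(1-\lambda)W_\lambda(x^\circ)$ converges to a number $J$. The Bellman equation becomes
$$W(x)+J=\min_{u\in\mathbb U}\big[\ell(x,u)+W(f(x,u,\theta))\big].$$
Summing along trajectories shows that $J$ is the optimal average cost. With $\ell_{\mathrm f}=W$, we have $V_\theta=W+NJ$, and $\pi_\theta$ attains the minimum above. $\blacksquare$

The proposition applies to the systems in [1] with $\Gamma=\max_\theta\sum_{j\ge0}\|A(\theta)^j\|$.

### C. Adaptive Economic MPC scheme

Fix a sequence $g_1,g_2,\dots$ in which every hypothesis other than the root occurs infinitely often. The supervisor keeps a stack. Each entry consists of a hypothesis and its own counter into this sequence.

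---

**Algorithm 1: Adaptive economic MPC with nested trials**

Start with the single entry $(\text{root},1)$. At each time $t$, measure $x_t$ and do the following.

1. If the stack contains a hypothesis that is not valid at $t$, delete the lowest such entry and all entries above it.
2. Let $(h,i)$ be the top entry. If $S_h(t)\ge\beta t-\sqrt t$ and $c_{g_i}\le\sqrt t$, this entry makes a *query*:
   - it increases its counter to $i+1$;
   - if $g_i$ is valid at $t$ and $v_{g_i}\le v_h-\beta$, it pushes the new entry $(g_i,1)$.
3. Apply the feedback of the hypothesis that is now on top.

---

All levels on the stack lie in $[\ell_{\min}+\beta,\ \ell_{\max}+\beta]$, and they decrease by at least $\beta$ from one entry to the next. So the stack has at most $D=1+\lfloor\Delta/\beta\rfloor$ entries. At most one MPC problem is solved per step.

No hypothesis is rejected forever. This matters because the true model can look wrong during an initial period of unknown length.

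## IV. Theoretical Analysis

We first bound the cost of Algorithm 1 and then show that the tuned bound cannot be improved.

### A. Asymptotic performance

The main difficulty is that several nested trials can fail in quick succession. The following lemma shows that a margin of about $\beta t$ pays for all of them.

**Lemma 3 (Nested trials).** Let Assumptions 1 and 2 hold. Suppose that an entry with hypothesis $h$ is on the stack after Step 2 at time $t$ and has made at least one query. Then
$$S_h(t)\ge-2\sqrt t-D(\sqrt t+\Delta).$$

*Proof.* Number the positions from $1$ at the root, and put $\omega_i(t)=2\sqrt t+(D-i)(\sqrt t+\Delta)$. We prove by downward induction on $i$ that $S_h(t)\ge-\omega_i(t)$ for such an entry at position $i$.

Let $t_0\le t$ be the time of its last query. Every hypothesis $g$ pushed by time $t$ has $c_g\le\sqrt t$.

*No push at $t_0$:* This is the only possible case for $i=D$. Here $h$ is active on $[t_0,t)$, so Proposition 1(3) gives $S_h(t)\ge S_h(t_0)-c_h\ge-2\sqrt t$.

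*A push at $t_0$:* Let $g$ be the pushed hypothesis. Take any $\tau\in[t_0,t]$ at which its entry is still on the stack after Step 2. By Proposition 1(1) and $v_h-v_g\ge\beta$, the function
$$F(\tau)=(v_h-v_g)\tau-R_h(\tau)$$
is nonnegative and nondecreasing. We have $S_h-S_g=F+R_g$, and $R_g(\tau)\ge0$ because $g$ is valid at $\tau$. The query condition and $R_g(t_0)\le\beta t_0$ give
$$F(t_0)=S_h(t_0)-S_g(t_0)-R_g(t_0)\ge-S_g(t_0)-\sqrt{t_0}.$$
Therefore
$$S_h(\tau)\ge\max\big\{S_g(\tau),\ S_g(\tau)-S_g(t_0)-\sqrt{t_0}\big\}.\tag{8}$$

If the entry of $g$ has made a query by time $\tau$, the first term is at least $-\omega_{i+1}(t)$ by induction. Otherwise $g$ is active on $[t_0,\tau)$, and the second term is at least $-2\sqrt t$ by Proposition 1(3). In both cases $S_h(\tau)\ge-\omega_{i+1}(t)$.

If the entry of $g$ is still present at time $t$, we are done. Otherwise it was deleted at some $t_1\in(t_0,t]$, and $h$ is active on $[t_1,t)$. Parts 2 and 3 of Proposition 1 then give
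$$S_h(t)\ge S_h(t_1-1)-\Delta-\sqrt t\ge-\omega_i(t).\qquad\blacksquare$$

**Theorem 4 (Asymptotic average performance).** Let Assumptions 1 and 2 hold, and let $\varepsilon>0$. For any $\theta^*\in\Theta$ and any disturbance sequence in $\mathbb W$, write $\alpha=\alpha_{\theta^*}$ and $\sigma^*=\operatorname{pow}(w)^2$. Then Algorithm 1 achieves
$$\bar\ell\le J(\theta^*)+\varepsilon+\max\Big\{\alpha(\sigma^*),\ \sup_{\xi\ge0}\big[\alpha(\xi\sigma^*)-\tfrac\varepsilon2\xi\big]\Big\}.\tag{9}$$
For $\alpha(s)=L\sqrt s$, this reads
$$\bar\ell\le J(\theta^*)+\varepsilon+\max\Big\{L\operatorname{pow}(w),\ \frac{L^2\operatorname{pow}(w)^2}{2\varepsilon}\Big\}.\tag{10}$$

*Proof.* We bound $\bar\ell$ by the level of the highest entry that is never deleted. We then compare this level with that of a hypothesis close to the true plant.

*A hypothesis close to the true plant:* Let $\mu^*$ be the maximum in (9), which we may assume finite, and fix $\eta>0$. Evaluate the first formula in (5) at $(\theta^*,\sigma)$. As $\sigma\downarrow\sigma^*$, its value tends to a limit of at most $\mu^*$. For $\sigma^*>0$ this follows from continuity. For $\sigma^*=0$, the limit is zero because $\alpha$ is continuous and $\alpha(0)=0$.

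Choose a rational $\sigma\in(\sigma^*,\bar e+1]$ for which this value is at most $\mu^*+\eta$. Next choose $\theta\in\Theta_0$ whose $J$ and $\alpha$ are within $\eta$ of those of $\theta^*$, and such that
$$\sup_{x,u}\|f(x,u,\theta)-f(x,u,\theta^*)\|<\sqrt\sigma-\sqrt{\sigma^*}.$$
By Minkowski's inequality, $h^*=(\theta,\sigma)$ is valid at all large times. Its level satisfies
$$v_{h^*}\le J(\theta^*)+\mu^*+\beta+3\eta.\tag{11}$$

*The highest permanent entry:* Call an entry *permanent* if it is never deleted. The root is permanent, and so is every entry below a permanent one. Since the stack height is bounded, there is a highest permanent entry. Let $h$ be its hypothesis.

This entry makes infinitely many queries. Suppose it did not. Every entry that it pushes is eventually deleted, so $h$ would be active and valid at all large times, with a fixed counter. By Proposition 1(4), both conditions of Step 2 would then hold at all large times, a contradiction.

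Lemma 3 and $R_h(t)\ge0$ now give
$$C(t)=v_ht-S_h(t)-R_h(t)\le v_ht+O(\sqrt t).$$
Hence $\bar\ell\le v_h$.

*Comparison:* The entry of $h$ queries $h^*$ at arbitrarily late times. If $v_{h^*}\le v_h-\beta$, then $h^*$ is pushed at a time after which it is always valid. All entries below it are permanent, so it is permanent too. This contradicts the choice of $h$.

Thus $\bar\ell\le v_h<v_{h^*}+\beta$. Insert (11), use $2\beta=\varepsilon$, and let $\eta\to0$. $\blacksquare$

**Corollary 5 (Known disturbance level).** Let Assumptions 1 and 2 hold with $\alpha_\theta=\alpha$ for all $\theta$. Given $\bar w>0$, choose
$$\varepsilon=\min\big\{\alpha^\sharp(\bar w^2)-\alpha(\bar w^2),\ 2\bar w^2\alpha'(2\bar w^2)\big\}>0.$$
Then, for every $\theta^*\in\Theta$ and every disturbance sequence in $\mathbb W$ with $\operatorname{pow}(w)\le\bar w$, Algorithm 1 achieves
$$\bar\ell\le J(\theta^*)+\alpha^\sharp(\bar w^2).$$

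*Proof.* Put $a(\xi)=\alpha(\xi\bar w^2)$ and $p=\alpha^\sharp(\bar w^2)$. Then $p\ge a(2)$ and $\beta=\min\{(p-a(1))/2,\ a'(2)\}$. The right side of (9) is nondecreasing in $\sigma^*$, and $2\beta+a(1)\le p$. It remains to show that
$$a(\xi)\le p+\beta(\xi-2)\qquad\text{for all }\xi\ge0.$$
By concavity, $a(\xi)\le p+a'(2)(\xi-2)$. This settles the case $\xi\le2$, and also the case $\beta=a'(2)$. In the remaining case, $\xi\ge2$ and $2\beta=p-a(1)$. Then (1) gives $a(\xi)\le a(1)+\beta\xi=p+\beta(\xi-2)$. $\blacksquare$

Concavity implies $\alpha(2\sigma)\le\alpha^\sharp(\sigma)\le3\alpha(\sigma)$. For linear $\alpha$, the upper bound is an equality. For $\alpha(s)=L\sqrt s$, the supremum in (1) is attained at $\xi=4$. The corollary then uses $\varepsilon=L\bar w/2$ and gives
$$\bar\ell\le J(\theta^*)+\tfrac32L\bar w.$$

### B. Optimality of the performance bound

**Theorem 6 (Matching lower bound).** Let $\alpha\in\mathcal K_\infty$ be concave, and let $\bar w,\eta>0$. There is a nonlinear problem with finite sets $\Theta$ and $\mathbb U$ that satisfies Assumptions 1 and 2 with $\alpha_\theta=\alpha$ and has the following properties.

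1. For each $\theta$, the optimal undisturbed average cost is $J(\theta)$. If $\theta$ is known, the optimal worst-case value of $\bar\ell$ over $\operatorname{pow}(w)\le\bar w$ is $J(\theta)+\alpha(\bar w^2)$.
2. For every deterministic controller, there are $\theta^*\in\Theta$, $x_0\in\mathbb Z$ and a disturbance sequence in $\mathbb W$ with $\operatorname{pow}(w)\le\bar w$ such that
$$\bar\ell\ge J(\theta^*)+\alpha^\sharp(\bar w^2)-\eta.$$

The proof rests on a repeated game. Given $a\in\mathcal K_\infty$, $\xi\ge2$ and an integer $P\ge3$, define
$$b=\frac{a(\xi)-a(1)}\xi,\qquad\delta=\frac bP,\qquad\gamma=a(1)+2b-5\delta,\qquad J_j=j\delta,\tag{12}$$
$$r=1+\lfloor\xi P\rfloor,\qquad M=r+P\lceil\xi+1\rceil2^P.\tag{13}$$
Choose $K\ge\xi$ with $a(K)\ge a(\xi)+J_M$.

At step $k$, an opponent announces a vector of *charges* $q_k\in[0,K]^M$. The controller then picks $u_k\in\{1,\dots,M\}$ as a function of $q_0,\dots,q_k$. The accumulated cost and the energy charged to input $j$ are
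$$G(t)=\sum_{k<t}\big(J_{u_k}+a([q_k]_{u_k})\big),\qquad E_j(t)=\sum_{k<t:\ u_k=j}[q_k]_j.$$

**Lemma 7 (Lower bound for the game).** For every strategy of the controller, there are a sequence $(q_k)$ and an index $j$ such that $E_j(t)\le t$ for all large $t$, and $G(t)>(J_j+\gamma)t$ for infinitely many $t$.

The Appendix proves this lemma.

*Proof of Theorem 6.* By (1) and continuity, we can choose $\xi\ge2$, $\sigma\in[\bar w^2/2,\bar w^2)$ and $P$ such that the game with $a(q)=\alpha(\sigma q)$ has $\gamma\ge\alpha^\sharp(\bar w^2)-\eta$. Put $Y=\sqrt{K\sigma}$ and $\rho=\sqrt{(\bar w^2-\sigma)/M}$. Note that $Y\ge\bar w$.

*The plant:* Let $\Theta=\mathbb U=\{1,\dots,M\}$, and let the state be $x=(y,z)\in\mathbb R\times\mathbb R^M$. Define
$$f(x,u,j)=\begin{cases}(0,0),&u=j,\\ \big(Y(1-[z]_u/\rho),\,0\big),&u\ne j,\end{cases}\qquad\ell(x,u)=J_u+\alpha(y^2).$$
Assumption 1 holds with $\mathbb W=[0,Y]\times[0,\rho]^M$ and $\mathbb Z=[0,2Y]\times[0,\rho]^M$. Assumption 2 holds with $\pi_j\equiv j$, $V_j(x)=\alpha(y^2)$ and $J(j)=J_j$.

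*Known model:* Let $\theta^*=j$ and $w_k\equiv(s,0)$ with $s\in\{0,\bar w\}$. For $k\ge1$, we have $y_{k+1}=s$ if $u_k=j$, and $y_{k+1}\ge Y$ otherwise. Since $\alpha(Y^2)=a(K)\ge\alpha(\bar w^2)+J_M$, every input satisfies
$$J_{u_k}+\alpha(y_{k+1}^2)\ge J_j+\alpha(s^2).$$
Together with (4), this proves the first claim.

*Unknown model:* Given charges $(q_k)$, present the controller with the states
$$y_0=0,\qquad y_{k+1}=\sqrt{\sigma[q_k]_{u_k}},\qquad [z_k]_i=\rho\Big(1-\sqrt{[q_k]_i/K}\Big).$$
This turns the controller into a strategy for the game, and $|C(t)-G(t)|\le a(K)$.

Take $(q_k)$ and $j$ from Lemma 7. The presented states form a trajectory of model $j$ with $w_k=(y_{k+1},z_{k+1})$ if $u_k=j$, and $w_k=(0,z_{k+1})$ otherwise. These disturbances lie in $\mathbb W$, and for all large $t$,
$$\sum_{k<t}\|w_k\|^2\le\sigma E_j(t)+M\rho^2t\le\bar w^2t.$$
Finally, $\bar\ell\ge J_j+\gamma\ge J(j)+\alpha^\sharp(\bar w^2)-\eta$. $\blacksquare$

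### C. Discussion

Corollary 5 and Theorem 6 identify $\alpha^\sharp$ as the exact worst-case loss of deterministic adaptation under Assumptions 1 and 2 with a common gain. In the Lipschitz case, the excess over $L\bar w$ has two equal parts. A margin of $L\bar w/4$ pays for trying another model. A gap of $L\bar w/4$ between levels makes it safe to return to a model whose disturbance budget has been unused for a long time.

For the systems of [1], the benchmark in Corollary 5 is the best steady state of the true plant. By Proposition 2(b), the same factor $3/2$ holds relative to the best periodic or aperiodic operation. Here $\Theta$ may be the set of *all* continuous plants that satisfy Assumption 1 and the incremental bound of Proposition 2 for a given $\Gamma$.

The proof of Theorem 4 uses only that $x_k\in\mathbb Z$. Hence (9) holds for all $\theta\in\Theta$ simultaneously, with $e_k(\theta)$ in place of $w_k$. Structural mismatch is thus charged only through the power of the residual. Likewise, a time-varying plant that converges uniformly to a model in $\Theta$, and whose state stays in $\mathbb Z$, has the same guarantee as that model.

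The results have three limitations.

- Unlike [1] and [2], we give no transient bound, and Algorithm 1 may take extremely long to reach a good model.
- The lower bounds concern deterministic controllers. They also use that the disturbance may exceed its level during an initial period of unknown length.
- Exactness refers to the worst case over problems satisfying Assumptions 1 and 2. We do not determine the exact factor for the linear class of [1], or for the particular constant $L_\ell\Gamma$ of Proposition 2.

## V. Analytical example

Consider the linear system
$$x_{k+1}=\theta^{*\top}u_k+w_k,\qquad\ell(x,u)=x,\qquad\mathbb U=\Big\{u\in\mathbb R^d_{\ge0}:\ \sum_i[u]_i\le1\Big\}.\tag{14}$$
For polytopic $\Theta$, it belongs to the class of [1]. Proposition 2 applies with $L=1$ and $J(\theta)=\min\{0,\min_i[\theta]_i\}$.

**Proposition 8 (Two unknown parameters).** Let $d=2$, $\varepsilon>0$, $\bar w_0\ge0$ and $\bar w_1\ge2\varepsilon$. Put $\mu=\bar w_1^2/(4\varepsilon)$, $\Theta=[-\mu-\bar w_0,-\mu]\times[-3\mu,0]$ and $\mathbb W=[0,\bar w_0+3\mu]$. Every deterministic controller for (14) has at least one of the following properties.

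1. Its loss exceeds $\varepsilon+\bar w_0$ for some $\theta^*$ and some $w$ with $\operatorname{pow}(w)\le\bar w_0$.
2. Its loss is at least $\varepsilon+\bar w_1^2/(4\varepsilon)$ for some $\theta^*$ and some $w$ with $\operatorname{pow}(w)\le\bar w_1$.

*Proof.* Present the states $x_0=0$ and $x_{k+1}=-\mu[u_k]_1$. Let
$$A=\bar\ell+\mu=\mu\limsup_{t\to\infty}\frac1t\sum_{k<t}\big(1-[u_k]_1\big)\ge0.$$
The data are generated by $\theta^*=(-\mu-\bar w_0,0)$ with $w_k=\bar w_0[u_k]_1$, and the loss is then $A+\bar w_0$. So the first property holds if $A>\varepsilon$.

Suppose $A\le\varepsilon$. Since $\varepsilon\le\mu$, the number $B=2\mu+\varepsilon-A$ lies in $[2\mu,3\mu]$. The same data are generated by $\theta^*=(-\mu,-B)$ with $w_k=B[u_k]_2$. The loss is now $A-\mu+B=\varepsilon+\mu$.

Because $[u_k]_2^2\le1-[u_k]_1$, we have $\operatorname{pow}(w)\le B\sqrt{A/\mu}$. Moreover,
$$(\varepsilon-A)\sqrt A=(\sqrt\varepsilon-\sqrt A)(\sqrt\varepsilon+\sqrt A)\sqrt A\le2\mu(\sqrt\varepsilon-\sqrt A).$$
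Hence $B\sqrt A\le2\mu\sqrt\varepsilon$, and so $\operatorname{pow}(w)\le2\sqrt{\mu\varepsilon}=\bar w_1$. $\blacksquare$

*Size of the model class:* With $\bar w_0=\bar w_1=\bar w=4\varepsilon$, both alternatives give a loss of at least $\frac54\bar w$. Passing from two parameters to an arbitrary nonlinear model class can thus raise the worst-case factor only from $5/4$ to $3/2$.

*Need for tuning:* Take $\bar w_0=0$. A controller whose loss at zero power is at most $\varepsilon$ must lose at least $\varepsilon+\bar w_1^2/(4\varepsilon)$ at level $\bar w_1$. The offset in (10) therefore cannot be removed in general. Its quadratic term is optimal up to a factor of two.

*Finite horizons:* Take any $d$ and $T$, and let $\Theta=[-\sqrt d\,\bar w,0]^d$ and $\mathbb W=[0,\sqrt d\,\bar w]$. Present $x_k=0$ for $k\le T$. Some coordinate $j$ has $\sum_{k<T}[u_k]_j\le T/d$. Let $[\theta^*]_j=-\sqrt d\,\bar w$, with all other entries zero. The data then require only $\sum_{k<T}w_k^2\le T\bar w^2$, while the average loss over the horizon is $\sqrt d\,\bar w$. This is the familiar amplification, cf. [10]. Corollary 5 therefore has no dimension-free counterpart that uses only the disturbance energy over one finite horizon.

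## VI. Conclusion

We have determined the worst-case price of an unknown model for the asymptotic average cost. The result holds for deterministic state feedback on a compact invariant set, with a known bound on the disturbance power. A common concave known-model gain $\alpha$ is replaced by $\alpha^\sharp$, however large the class of continuous models is. For Lipschitz value functions, the factor is $3/2$.

Three questions remain open: the exact factor for linear systems with convex costs, the exact trade-off when the disturbance level is unknown, and an extension to unbounded states.

## Appendix

Fix a strategy of the controller in the game of Section IV-B. From (12) and (13),
$$a(\xi)=a(1)+\xi b,\qquad\xi b-\delta<J_r-J_1\le\xi b,\qquad\gamma>0.\tag{15}$$
Choose $q^\circ\in(0,1)$ with $a(q^\circ)\ge a(1)-\delta$. The opponent uses only two kinds of moves:

- a *rest* charges $\xi$ to the inputs $j<r$ and $q^\circ$ to the inputs $j\ge r$;
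- an *attack at $n$*, $1\le n\le M$, charges $K$ to the inputs $j<n$ and $\xi$ to the inputs $j\ge n$.

A *history* $H$ is a finite sequence of moves, and $|H|$ is its length. It determines $G(t)$ and all $E_j(t)$ for $t\le|H|$.

Let $H'$ be obtained by appending zero or more moves to $H$. We call it an *$m$-extension* of $H$ if no appended move is an attack at some $n>m$, and
$$E_j(t)\le t\qquad\text{for all }j\ge m\text{ and }|H|\le t\le|H'|.$$
This relation is transitive. An $m$-extension is also an $i$-extension for every $i\ge m$.

A history $H$ is *$m$-locked* if it is an $m$-extension of itself and the following holds for every $i\in\{m,\dots,M\}$ and every $i$-extension $H'$ of $H$:

- **(L1)** $G(|H'|)\le(J_i+\gamma)|H'|$;
- **(L2)** $H'$ followed by a rest is again an $i$-extension of $H$.

If $H$ is $m$-locked and $i\ge m$, then every $i$-extension of $H$ is $i$-locked. The empty history is $(M+1)$-locked.

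The next lemma says that, after an $m$-locked history, the controller cannot afford to exhaust the energy budget of input $m-1$.

**Lemma 9 (The next budget is not exhausted).** Let $H$ be $m$-locked, with $2\le m\le r$. There is $t_1\ge|H|$ such that every $m$-extension of $H$ of length $t\ge t_1$ that appends no attack at $m$ satisfies $E_{m-1}(t)\le t$.

*Proof.* We show that exhausting this budget makes a potential large. A sequence of attacks then contradicts (L1).

*The potential:* For $0\le\kappa\le b$, define
$$\Psi_{n,\kappa}(t)=G(t)-\big(J_n+a(1)\big)t-\sum_{j=n}^M\min\{\kappa,\ J_{j+1}-J_n\}\,E_j(t).$$
It is nonincreasing in $\kappa$. Suppose that the controller picks an input $j\ge n$ with charge $\xi$, and write $d_j=J_{j+1}-J_n$. Then $\Psi_{n,\kappa}$ increases by
$$d_j-\delta+\xi b-\xi\min\{\kappa,d_j\}\ \ge\ \xi b-(\xi-1)\kappa-\delta\ \ge\ 2b-\kappa-\delta.\tag{16}$$
The last step uses $(\xi-2)(b-\kappa)\ge0$. An input $j<n$ with charge $K$ gives an increase of at least $\xi b$. Hence every attack at $n$ increases $\Psi_{n,\kappa}$ by at least $2b-\kappa-\delta$.

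*The cost of exhausting a budget:* Consider an extension as in the lemma. We bound the one-step change of $\Psi_{m,b}-bE_{m-1}$ according to the input $j$ that the controller picks.

- If $j\ge m$ and the charge is $\xi$, the change is nonnegative by (16).
- If $j\ge m$ and the charge is $q^\circ$, it is at least $d_j-2\delta-q^\circ\min\{b,d_j\}\ge-2\delta$.
- If $j=m-1$, the charge is $\xi$, and the change is $-\delta+\xi b-b\xi=-\delta$.
- If $j<m-1$, the charge is at least $\xi$, and the change is at least $J_1-J_r+\xi b\ge0$.

Thus
$$\Psi_{m,b}(t)\ge bE_{m-1}(t)-2\delta t-O(1),\qquad\sum_{j\ge m}E_j(t)\le\xi t+O(1),$$
with constants that depend on $H$ but not on the extension.

Suppose that some such extension of length $t_0\ge t_1$ has $E_{m-1}(t_0)>t_0$. If $t_1$ is large enough, then
$$\Psi_{m,b}(t_0)\ge(b-3\delta)t_0,\qquad\sum_{j\ge m}E_j(t_0)\le(\xi+1)t_0,\qquad J_M+a(K)\le\delta t_0.\tag{17}$$

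*The attacks:* Continue from time $t_0$ to time $2^Pt_0$, starting with $n=m$. At each step, attack at $n$. If the picked input $j$ satisfies $j\ge n$ and $E_j(t)>t$ after this step, replace $n$ by $j+1$. We call this a *jump*.

Only the energy of the picked input changes in a step. So after each step, and any resulting jump, the history is $n$-locked for the current $n$. We check below that $n\le M$ throughout.

Start with $\kappa=b$. Reduce $\kappa$ by $\delta$ at each of the times $2t_0,4t_0,\dots,2^Pt_0$, after any jump at that time. We claim that
$$\Psi_{n,\kappa}(t)\ge(2b-\kappa-3\delta)t\tag{18}$$
holds throughout. It holds at $t_0$ by (17). Each attack increases its left side by at least $2\delta$ more than its right side.

Now consider a jump at time $t$, caused by input $j$. By (L1) at time $t-1$ and by (17),
$$G(t)\le(J_n+\gamma)(t-1)+J_M+a(K)\le(J_n+\gamma+\delta)t.$$
Since $E_j(t)>t$, this implies
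$$\Psi_{n,\kappa}(t)\le\big(2b-4\delta-\min\{\kappa,d_j\}\big)t.$$
Comparison with (18) gives $d_j<\kappa$. In the definition of $\Psi$, the weight of $E_j$ before the jump is therefore $d_j$, and no weight increases in the jump. Consequently,
$$\Psi_{j+1,\kappa}(t)-\Psi_{n,\kappa}(t)\ge-d_jt+d_jE_j(t)\ge0.$$

So jumps do not decrease the potential. During an interval $[\tau,2\tau]$ between reductions of $\kappa$, inequality (18) thus gains a surplus of at least $2\delta\tau$. This is exactly what is needed to replace $\kappa$ by $\kappa-\delta$ at time $2\tau$, and the claim follows.

*The index stays in range:* Each jump is caused by a different input $j\ge m$, whose energy then exceeds $t_0$. The inputs $j\ge m$ have total energy at most $(\xi+1)t_0$ at time $t_0$. Those at or above the current $n$ gain at most $\xi$ per step in total. Hence there are at most $(\xi+1)2^P$ jumps.

Since $d_j<b=P\delta$, each jump raises $n$ by less than $P$. By (13) and $m\le r$, we have $n\le M$ throughout.

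*Contradiction:* At time $t=2^Pt_0$, we have $\kappa=0$. Then (18) gives
$$G(t)\ge\big(J_n+a(1)+2b-3\delta\big)t>(J_n+\gamma)t.$$
This contradicts (L1) for the $n$-locked history at that time. $\blacksquare$

*Proof of Lemma 7.* Suppose that the lemma fails for the fixed strategy. Then, for every infinite sequence of moves and every $j$,
$$E_j(t)\le t\ \text{ for all large }t\quad\Longrightarrow\quad G(t)\le(J_j+\gamma)t\ \text{ for all large }t.\tag{19}$$
We show that an $m$-locked history $H$ with $m\ge2$ can be continued to an $(m-1)$-locked history.

*Property (L2):* Appending rests to $H$ gives $m$-extensions. We claim that, after sufficiently many rests, we obtain a history $H_1$ with two properties. First, it is an $(m-1)$-extension of itself. Second, each of its $(m-1)$-extensions remains one when a rest is appended.

Since $H$ is $m$-locked, only the condition on $E_{m-1}$ needs checking.

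- If $m-1\ge r$, a rest adds at most $q^\circ<1$ to $E_{m-1}$. So rests eventually establish $E_{m-1}(t)\le t$, and every rest preserves it.
- If $m\le r$, rest until the time $t_1$ of Lemma 9. That lemma then applies to $H_1$, and to every $(m-1)$-extension of $H_1$ followed by a rest.

*Property (L1):* Every $(m-1)$-extension of $H_1$ now meets all requirements for being $(m-1)$-locked, except possibly (L1) for $i=m-1$. Suppose that none of them is $(m-1)$-locked. Then each has a further $(m-1)$-extension at whose end $G(t)>(J_{m-1}+\gamma)t$.

Pass to this extension, append a rest, and repeat. The resulting infinite sequence satisfies $E_{m-1}(t)\le t$ for all $t\ge|H_1|$, and it violates the cost bound infinitely often. This contradicts (19), so an $(m-1)$-locked history exists.

*Conclusion:* Starting from the empty history, we obtain a $1$-locked history by induction. From there, let the opponent rest forever. By (L2) and (L1), we have $G(t)\le(J_1+\gamma)t$ at all later times. On the other hand, (15) shows that every step under a rest costs at least
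$$\min\{J_1+a(\xi),\ J_r+a(q^\circ)\}\ \ge\ J_1+a(1)+\xi b-2\delta\ \ge\ J_1+\gamma+3\delta.$$
The two bounds are incompatible for large $t$, which proves the lemma. $\blacksquare$
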